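# A Dichotomy for Compositional Automata Learning of Synchronizing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning aims to infer a concurrent system at a cost governed by the sizes of its components, instead of the size of its global state space. Existing algorithms for synchronizing systems often achieve this in experiments, but come without a polynomial bound. We determine exactly for which architectures such a bound is possible. The cycles of an alphabet distribution group its components into *clusters*, which communicate through single actions called *ports*. We prove that a class of distributions is learnable in polynomial time, with parallel compositions as hypotheses, if and only if its clusters have boundedly many components and boundedly many ports. Our algorithm accepts arbitrary counter-examples. If the component alphabets have bounded size, it also does not need to know the distribution. Our lower bounds are unconditional, and they hold for learners that know the distribution, receive shortest counter-examples and have unlimited computing power. They are also sharp. For every distribution whose largest cluster has $\kappa\ge2$ components of $n$ states, a learner that makes polynomially many queries can be forced to propose a hypothesis with $n^{\kappa}/\mathrm{polylog}(n)$ states, essentially the whole state space of that cluster.

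## 1. Introduction

Active automata learning builds a model of a black-box system from membership and equivalence queries. Angluin's algorithm $\mathtt{L}^*$ [1] does so in time polynomial in the number of states. This guarantee is of little use for concurrent systems, because $k$ components with $n$ states each can have $n^k$ global states.

Compositional learning tries to avoid this blow-up by inferring the components separately, while querying only the whole system. Neele and Sammartino [16] gave an algorithm for labeled transition systems that synchronize on shared actions, assuming that the *distribution* of the alphabet over the components is known. Henry, Mousavi, Neele and Sammartino [10] removed this assumption by refining the distribution during learning, and report savings of up to five orders of magnitude in membership queries. They prove termination and correctness for a Teacher that returns shortest counter-examples, but no bound on the number of queries. This leaves open the question that motivates the approach: when can the product of the component sizes be replaced by a polynomial in their sum?

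In this paper, we answer this question for every class of distributions. The answer depends on two parameters. Consider the graph that joins each component to its actions, and group together components that lie on a common cycle. We call the groups *clusters*, and the actions shared between clusters *ports*. Let $\kappa$ be the largest number of components in a cluster, and $\pi$ the largest number of ports of a cluster.

Our contributions are the following.

- We give an algorithm that runs in polynomial time whenever $\kappa$ and $\pi$ are bounded, for any number of components and with arbitrary counter-examples (Theorem 5.7). If the component alphabets have bounded size, it works without knowing the distribution.
- We prove that in all other cases every learner needs superpolynomially many queries or superpolynomially large hypotheses. This yields a dichotomy (Theorem 7.1), with no complexity-theoretic assumption.
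- We show that $\kappa$ is the exact exponent of the state explosion (Theorem 7.2). For every fixed distribution with $\kappa\geq2$, polynomially many queries force hypotheses of size $n^{\kappa}/\mathrm{polylog}(n)$. A learner restricted to size $n^{\kappa-\beta}$, for a constant $\beta>0$, needs a number of queries exponential in a power of $n$.

For example, a pipeline whose neighbors share one action is learnable in polynomial time, whatever its length. If neighbors share two actions, or if the pipeline is closed into a ring, then no learner avoids the state explosion in the worst case.

## 2. Related Work

Our setting is that of [10, 16], from which we also take the division of the algorithm into local learners, an Adapter and an Orchestrator. Chen, Liu and Zhang [6] extend the approach of [16] to real-time automata. Labbaf et al. [12] learn interleaving Mealy machines over an unknown partition of the alphabet, which corresponds to $\kappa=1$ and $\pi=0$. Caulfield and Seshia [5] observe that one positive example allows each factor of a Cartesian product to be queried separately. Our Adapter extends this observation to components that synchronize. Other compositional approaches rely on extra information or structure, such as separately observable outputs [14], direct access to the components [7], or soundness of negotiations [15]. We know of no earlier classification of architectures by learnability.

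The closest negative result is due to Angluin and Kharitonov [3]. They show, under cryptographic assumptions, that intersections of unboundedly many DFAs cannot be predicted in polynomial time with membership queries. Their result allows any efficient form of hypothesis, but it concerns computation time. It gives no bound on the number of queries, which is the cost measured in [10], and it does not distinguish between architectures. We take from it the idea of making membership queries useless by having the target validate its input. Our validation is combinatorial, where theirs is cryptographic.

The adversary argument of Section 6.1 is a form of Angluin's approximate fingerprints [2] and of the certificate method of Hellerstein et al. [9] and Hegedűs [8]. Words made of many pairs of blocks to be compared appear in Angluin's lower bound for DFAs [2], which does not allow membership queries. Repeating the input to give an automaton several passes goes back to Pitt and Warmuth [17]. Random inner products and cut-and-paste arguments are standard in communication complexity [11]. The separation of small and large counters in Section 5.2 is in the style of Rackoff [18].

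## 3. Preliminaries

**Notation and terminology.** A *trace* is a finite word over a finite alphabet $\Sigma$ of actions, and $\epsilon$ is the empty trace. We write $|\sigma|_a$ for the number of occurrences of $a$ in $\sigma$. The *projection* $\sigma{\upharpoonright}B$ is obtained by erasing all actions outside $B$. A *factor* is a contiguous subword. $\mathit{Pref}(W)$ is the set of prefixes of words in $W$. Logarithms are to base 2.

### 3.1. Labeled Transition Systems and Networks

A *labeled transition system* (LTS) $M$ has an alphabet, a finite set of states, an initial state and a partial transition function. As in [10], all LTSs are deterministic. The language $\mathcal L(M)$ consists of the traces that can be executed from the initial state. It is prefix-closed.

**Definition 3.1 (Network).** A *network* over $\Sigma$ is a finite family of LTSs $M_i$, its *components*, with alphabets $\Sigma_i\subseteq\Sigma$. Its language is that of their parallel composition,
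$$\{\sigma\in\Sigma^*\mid \sigma{\upharpoonright}\Sigma_i\in\mathcal L(M_i)\text{ for all }i\}.$$
Its *size* is the sum of the numbers of states of its components.

**Definition 3.2 (Distribution).** A *distribution* of $\Sigma$ is a set $\Omega$ of non-empty alphabets whose union is $\Sigma$. We write $\mathit{Sys}(\Omega,n)$ for the set of networks that have one component for each alphabet of $\Omega$, each with at most $n$ states.

### 3.2. Active Automata Learning

A Teacher holds a system in $\mathit{Sys}(\Omega,n)$, whose language we denote by $\mathcal L$. A *membership query* asks whether a trace is in $\mathcal L$. An *equivalence query* proposes a network $\mathcal H$ over $\Sigma$. The Teacher answers *yes* if $\mathcal L(\mathcal H)=\mathcal L$. Otherwise it returns a *counter-example* from the symmetric difference $\mathcal L(\mathcal H)\mathbin\Delta\mathcal L$. The learner succeeds when it obtains *yes*.

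A hypothesis may have any number of components, over any alphabets. The model therefore includes monolithic learning and alphabet refinement. The size of hypotheses has to be counted, since otherwise the halving algorithm [13] learns every finite class with logarithmically many queries.

**Definition 3.3 (Learnability).** Let $\mathcal A$ be a class of distributions. We consider learners that are given $\Omega\in\mathcal A$ and $n$, and must handle every system in $\mathit{Sys}(\Omega,n)$. Let $m$ be the length of the longest counter-example received. *Polynomial* means bounded by a fixed polynomial in $|\Sigma|+|\Omega|+n+m$.

- $\mathcal A$ is *time-learnable* if a deterministic learner succeeds in polynomial time against every Teacher.
- $\mathcal A$ is *query-learnable* if a possibly randomized learner, with unlimited computing power, achieves the following against every Teacher that returns shortest counter-examples. With probability at least $1/2$, it succeeds using polynomially many queries and hypotheses of polynomial size.

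We use $\mathtt L^*$ as a black box.

**Theorem 3.4 (Angluin [1]).** *Let $K\subseteq B^*$ be accepted by a complete DFA with at most $Z$ states, and suppose that all counter-examples have length at most $b$. Then $\mathtt L^*$ receives fewer than $Z$ counter-examples, its conjectures have at most $Z$ states, and its membership queries have length at most $b+2Z$. Its running time is polynomial in $Z$, $b$ and $|B|$.*

Suppose that $K$ is non-empty and prefix-closed. In the observation table, the row of a word outside $K$ is then entirely negative, as are the rows of its extensions. So the only possible rejecting state of a conjecture is a sink, and we regard conjectures as LTSs.

## 4. Foundation and Overview of the Approach

We first define the two parameters and prove the structural fact about them that both halves of the paper use. We then outline the proofs.

### 4.1. Clusters and Ports

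The *incidence graph* of $\Omega$ is the bipartite graph that joins each alphabet to its actions. A *cycle* of this graph consists of $r\ge2$ distinct alphabets $C_1,\dots,C_r$ and distinct actions $a_1,\dots,a_r$ such that $a_t,a_{t+1}\in C_t$ for all $t$, where $a_{r+1}=a_1$. These are the cycles of $\Omega$ in the sense of Berge [4]. In particular, two alphabets with two common actions form a cycle.

**Definition 4.1 (Cluster, port).** Two alphabets are *linked* if they are consecutive on some cycle. A *cluster* is a connected component $\Gamma\subseteq\Omega$ of the link relation, and its alphabet is $\bigcup\Gamma$. A *port* of $\Gamma$ is an action of $\bigcup\Gamma$ that also belongs to an alphabet outside $\Gamma$. We write $\kappa(\Omega)$ for the largest cardinality of a cluster, and $\pi(\Omega)$ for the largest number of ports of a cluster.

All alphabets of a cycle lie in the same cluster. The clusters can be computed in polynomial time from the biconnected components of the incidence graph.

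**Example 4.2.** Take $k\geq 3$ components, each with any number of local actions.

| Synchronizing actions | $\kappa$ | $\pi$ |
|---|---|---|
| one action shared by all components | $1$ | $1$ |
| pipeline, one action per channel | $1$ | $2$ |
| pipeline, two actions per channel | $k$ | $0$ |
| ring, one action per channel | $k$ | $0$ |
| star, one action per channel | $1$ | $k-1$ |

The *multiparty*, *ring*, *bipartite* and *star* benchmarks of [10] have two actions per channel, so they have $\kappa=k$.

Let $\Gamma$ be a cluster with alphabet $B$ and set of ports $\Pi$, and put $E=(\Sigma\setminus B)\cup\Pi$. Every alphabet outside $\Gamma$ is a subset of $E$. Let $G$ be the subgraph of the incidence graph induced by $E$ and the alphabets outside $\Gamma$. A *branch* of $\Gamma$ is the set of actions of a connected component of $G$. The branches partition $E$, and every alphabet outside $\Gamma$ is contained in one branch.

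**Lemma 4.3.** *A branch of $\Gamma$ contains at most one port of $\Gamma$.*

*Proof.* Otherwise, take a shortest path in $G$ between two distinct elements of $\Pi$. None of its inner vertices is in $\Pi$, so none is in $B$. The subgraph induced by $\Gamma$ and $B$ is connected, because linked alphabets intersect. It therefore contains a path between the same two ports. The two paths form a cycle through an alphabet of $\Gamma$ and an alphabet outside $\Gamma$, a contradiction. ∎

### 4.2. Overview of the Approach

By Lemma 4.3, the rest of the system can influence a cluster only by limiting how often each port is used. A trace that uses a port $c$ times thus shows how to enable that port $c$ times in any local query. Section 5 turns this into an algorithm.

Section 6 shows that the components of a cluster can always force each other to read a common bit string. They can then act as a filter that lets through only strings which reveal almost nothing about a secret held by one of them. The learner is left to imitate a language that has no small network. A component with many ports can use its neighbors as such a filter. Section 7 combines these results.

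## 5. Local Learners, the Adapter and the Orchestrator

Fix a system in $\mathit{Sys}(\Omega,n)$ with components $M_i$ over the alphabets $\Sigma_i$. Fix also numbers $N\ge n^{\kappa(\Omega)}$ and $p\ge\pi(\Omega)$. For a cluster $\Gamma$ with alphabet $B$, let $\mathcal L_\Gamma\subseteq B^*$ be the language of the parallel composition of its components. It is the language of an LTS with at most $N$ states.

A *candidate* is a pair $(B,\Pi)$ with $\Pi\subseteq B\subseteq\Sigma$ and $|\Pi|\le p$. It is *genuine* if $B$ and $\Pi$ are the alphabet and the set of ports of a cluster. Our algorithm receives $\Sigma$, $N$, $p$ and a set $\mathcal C$ of candidates that includes all genuine ones. It is not told which ones are genuine. This lets us treat known and unknown distributions together.

### 5.1. Query Adapter

Let $(B,\Pi)$ be genuine, with cluster $\Gamma$. A *context* for $a\in\Pi$ is a word $\alpha_a$ over the branch of $a$ such that $\alpha_a{\upharpoonright}\Sigma_i\in\mathcal L(M_i)$ for all $\Sigma_i\notin\Gamma$.

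Let $\alpha=(\alpha_a)_{a\in\Pi}$ be a family of words, and let $u\in B^*$ satisfy $|u|_a\le|\alpha_a|_a$ for all $a\in\Pi$. We obtain the trace $u[\alpha]$ from $u$ as follows. Just before the $j$-th occurrence of each $a\in\Pi$, insert the factor of $\alpha_a$ that lies strictly between its $(j-1)$-th and its $j$-th $a$. For $j=1$, insert the prefix before the first $a$.

**Lemma 5.1.** *If each $\alpha_a$ is a context for $a$, then $u[\alpha]\in\mathcal L$ if and only if $u\in\mathcal L_\Gamma$.*

*Proof.* By Lemma 4.3, the branches of distinct ports are disjoint, and the branch of $a$ meets $B$ only in $a$. Hence $u[\alpha]{\upharpoonright}B=u$. The projection of $u[\alpha]$ on the branch of $a$ is a prefix of $\alpha_a$, and its projection on a branch without a port is empty. So every component outside $\Gamma$ accepts its projection of $u[\alpha]$. ∎

Algorithm 1 extracts contexts from a trace without knowing the branches.

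> **Algorithm 1: Extracting contexts.** *Input:* a candidate $(B,\Pi)$ and a trace $\sigma\in\mathcal L$.
>
> 1. Partition $(\Sigma\setminus B)\cup\Pi$ into singleton classes.
> 2. While some class $X$ is disjoint from $\Pi$ and has an action that occurs in $\sigma$, let $\sigma'$ be $\sigma$ with the actions of $X$ erased, and do the following.
>    - If $\sigma'\in\mathcal L$, replace $\sigma$ by $\sigma'$.
>    - Otherwise, let $y$ be the last action of the shortest prefix of $\sigma'$ that is not in $\mathcal L$. If $y\in B\setminus\Pi$, fail. If not, merge $X$ with the class of $y$.
> 3. For each $a\in\Pi$, return the projection $\alpha_a$ of $\sigma$ on the class of $a$.

**Example 5.2.** Let $M_1$, $M_2$ and $M_3$ have the alphabets $\{a,b\}$, $\{b,c\}$ and $\{d\}$, and the languages $\mathit{Pref}((ab)^*)$, $\mathit{Pref}((bc)^*)$ and $d^*$. Take the candidate $(\{b,c\},\{b\})$ and $\sigma=adbcab$. Erasing $d$ succeeds. Erasing $a$ then gives $bcb$, which is refused at its first action, so $a$ joins the class of $b$. The result is $\alpha_b=abab$. The local query $bcb$ is now translated to $abcab$.

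**Lemma 5.3.** *Algorithm 1 stops after at most $2|\Sigma|$ iterations. If it does not fail, then $|\alpha_a|_a=|\sigma|_a$ and $|\alpha_a|\le|\sigma|$ for the input trace $\sigma$. For a genuine candidate it does not fail, and each $\alpha_a$ is a context for $a$.*

*Proof.* Each iteration decreases the number of classes or the number of distinct actions in $\sigma$. Actions of $\Pi$ are never erased. This gives the first two claims.

Let the candidate be genuine, with cluster $\Gamma$. We show that every class stays within one branch. Suppose that $\sigma'\notin\mathcal L$, and let $M_i$ refuse the shortest prefix of $\sigma'$ that is not in $\mathcal L$. Then $y\in\Sigma_i$. Moreover, $\Sigma_i$ meets $X$, since otherwise $\sigma'{\upharpoonright}\Sigma_i=\sigma{\upharpoonright}\Sigma_i\in\mathcal L(M_i)$. As $X\cap B=\emptyset$, we have $\Sigma_i\notin\Gamma$. Hence $y\notin B\setminus\Pi$, and $y$ lies in the same branch as $X$.

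At the end, $\sigma\in\mathcal L$, and each action of $\sigma$ outside $B$ lies in the class of some port. By Lemma 4.3, $\alpha_a$ is therefore the projection of $\sigma$ on the whole branch of $a$. For $\Sigma_i\notin\Gamma$, the word $\alpha_a{\upharpoonright}\Sigma_i$ is thus either $\sigma{\upharpoonright}\Sigma_i$ or $\epsilon$. Both are in $\mathcal L(M_i)$. ∎

For each action $a$, the Adapter stores a trace $\sigma_a\in\mathcal L$, initially $\epsilon$. We call $c_a=|\sigma_a|_a$ the *capacity* of $a$. Capacities will only increase. For each candidate $(B,\Pi)$ and each $a\in\Pi$, the Adapter keeps the word $\alpha_a$ that Algorithm 1 extracts from the current $\sigma_a$.

### 5.2. Local Learners

A local query can be translated only if it respects the capacities. We could let each local learner target its language cut off at all capacities. However, the Teacher could then raise a capacity forever. We therefore cut off only at those capacities that are small enough to matter.

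To *start* a candidate $(B,\Pi)$, we compute a set $S\subseteq\Pi$ of *small* ports, together with the number
$$Z=1+N\prod_{a\in S}(c_a+1).$$
We begin with $S=\emptyset$. As long as some $a\in\Pi\setminus S$ has $c_a<2Z^2$, we add it to $S$ and update $Z$. We then launch a fresh instance of $\mathtt L^*$ over $B$. Its membership queries are answered by the function $\mathit{Test}$, which takes the first applicable case:
$$\mathit{Test}(u)=\begin{cases}\textit{no}&\text{if }|u|_a>c_a\text{ for some }a\in S,\\ \textit{unknown}&\text{if }|u|_a>c_a\text{ for some }a\in\Pi\setminus S,\\ \text{the answer to ``}u[\alpha]\in\mathcal L\text{?''}&\text{otherwise.}\end{cases}$$

The candidate is started again whenever the capacity of one of its small ports increases. Between two starts, $S$, $Z$ and the capacities of the small ports are constant, and
$$c_a\ge 2Z^2\qquad\text{for all }a\in\Pi\setminus S.\tag{1}$$

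For a genuine candidate with cluster $\Gamma$, the *local target* is
$$K=\{u\in\mathcal L_\Gamma\mid |u|_a\le c_a\text{ for all }a\in S\}.$$
It is non-empty and prefix-closed, and it has a complete DFA with at most $Z$ states. By Lemmata 5.1 and 5.3, any answer of $\mathit{Test}(u)$ other than *unknown* says correctly whether $u\in K$.

**Lemma 5.4.** *Let $Z_{\max}=(2N+2)^{3^p}$. For every candidate, $Z\le Z_{\max}$ always holds, and there are at most $pZ_{\max}$ restarts.*

*Proof.* For $S=\emptyset$ we have $2Z=2N+2$. A port $a$ is added only when $c_a+1\le2Z^2$. The new value $Z'$ then satisfies $Z'\le 2Z^3$, so $2Z'\le(2Z)^3$. At most $p$ ports are added, which gives the first claim.

A small port has $c_a<Z\le Z_{\max}$. Each restart is thus caused by an increase of one of at most $p$ capacities from a value below $Z_{\max}$. ∎

### 5.3. The Orchestrator

An *error* of a candidate is a word $u$ such that $\mathit{Test}(u)$ is not *unknown* and contradicts the candidate's current conjecture. The Orchestrator passes only errors to the local learners. As a result, genuine candidates never receive spurious counter-examples.

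> **Algorithm 2: The Orchestrator.** Start every candidate in $\mathcal C$, and repeat the following round.
>
> 1. Run the local learner of each remaining candidate until it has a conjecture. Submit the network of these conjectures. If the answer is *yes*, return it.
> 2. Let $\gamma$ be the counter-example. If $\gamma\notin\mathcal L$, replace it by its shortest prefix not in $\mathcal L$. Let $\rho$ be the longest prefix of $\gamma$ in $\mathcal L$.
> 3. For every action $a$ with $|\rho|_a>c_a$, set $\sigma_a:=\rho$. If this increases the capacity of a small port of some candidates, restart them and end the round.
> 4. For each remaining candidate $(B,\Pi)$, let $u=\gamma{\upharpoonright}B$. Look for an error among $u$ and the words obtained from $u$ by deleting one factor.
>    - If there is one, delete non-empty factors from it for as long as some deletion yields another error. Give the result to the local learner as a counter-example.
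>    - If there is none, $\gamma\in\mathcal L$, and the conjecture rejects $u$, discard the candidate.

A candidate that is not genuine may behave arbitrarily. We therefore also discard a candidate as soon as one of the following happens:

- Algorithm 1 fails for it.
- Its local learner would receive the answer *unknown*, or a counter-example of length at least $Z^2$.
- Its local learner exceeds a bound of Theorem 3.4 for $b=Z^2$, or does not produce an LTS.

### 5.4. Correctness

**Lemma 5.5.** *No genuine candidate is discarded.*

*Proof.* Algorithm 1 does not fail, by Lemma 5.3.

Consider step 4. We first show that if $v$ is a subsequence of $u$ and $\mathit{Test}(v)\ne\textit{unknown}$, then the same holds for all subsequences of $v$. After step 3, $\rho$ respects all capacities, and $\gamma$ extends $\rho$ by at most one action. So at most one action $a$ exceeds its capacity in $u$. If there is no such action in $\Pi\setminus S$, then no subsequence of $u$ gives *unknown*. Otherwise, a subsequence gives *unknown* exactly when it has more than $c_a$ occurrences of $a$. The claim follows in both cases.

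Now let $v$ be an error of length at least $Z^2$ that arises in step 4. Two distinct prefixes of $v$ lead to the same pair of states in the DFA for $K$ and in the conjectured DFA. Deleting the factor between them gives a word on which the two DFAs still disagree. By the previous paragraph, this word is an error. So the local learner receives only true counter-examples for $K$, of length less than $Z^2$.

Theorem 3.4 therefore applies. The membership queries have length at most $Z^2+2Z\le2Z^2$, so by (1) none is answered with *unknown*.

Finally, if $\gamma\in\mathcal L$, then $u\in\mathcal L_\Gamma$ and $u$ respects all capacities, so $\mathit{Test}(u)=\textit{yes}$. If the conjecture rejects $u$, then $u$ is an error. Hence step 4 does not discard the candidate. ∎

**Lemma 5.6.** *In every round that does not end with* yes*, some candidate is restarted, is discarded, or receives a counter-example.*

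*Proof.* We may assume that step 4 is reached. If $\gamma\in\mathcal L$, then some conjecture rejects its projection of $\gamma$. That candidate receives a counter-example or is discarded.

Otherwise $\gamma=\rho a\notin\mathcal L$ for some action $a$. The hypothesis accepts $\gamma$, because its language is prefix-closed. Some cluster $\Gamma$, with alphabet $B$, has $u=\gamma{\upharpoonright}B\notin\mathcal L_\Gamma$. By Lemma 5.5 its candidate is still present. Its conjecture accepts $u$, whereas $u\notin K$. If $\mathit{Test}(u)\neq\textit{unknown}$, then $u$ is an error.

If $\mathit{Test}(u)=\textit{unknown}$, then $a\in\Pi\setminus S$, and $|u|_a=c_a+1>Z^2$ by (1). Among the prefixes of $u$ that end in $a$, two lead to the same pair of states in the two DFAs. Deleting the factor between them preserves the disagreement and removes at least one $a$. The resulting word respects all capacities, so it is an error. ∎

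**Theorem 5.7.** *Against every Teacher, Algorithm 2 succeeds after at most $|\mathcal C|\,(pZ_{\max}+1)Z_{\max}+1$ equivalence queries. Its running time is polynomial in $|\mathcal C|$, $|\Sigma|$, $Z_{\max}$ and $m$. Each hypothesis has at most $|\mathcal C|$ components, with at most $N(m+1)^p+1$ states each.*

*Proof.* A candidate is restarted at most $pZ_{\max}$ times and discarded at most once. After each start it receives at most $Z_{\max}-1$ counter-examples. This gives at most $(pZ_{\max}+1)Z_{\max}$ such events per candidate, and Lemma 5.6 bounds the number of rounds.

The traces $\sigma_a$ and the words $\alpha_a$ have length at most $m$. Step 4 makes polynomially many calls to $\mathit{Test}$, and the local learners are held to the time bound of Theorem 3.4. So each round takes polynomial time. Finally, $c_a\le m$ for all $a$, so $Z\le N(m+1)^p+1$. ∎

Note that the bound on equivalence queries does not depend on the length of the counter-examples.

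## 6. Lower Bounds

We now show that neither parameter can be left unbounded. We first give a general adversary argument, and then apply it to large clusters and to components with many ports.

### 6.1. Decoys

**Definition 6.1 (Hardness).** Let $\mathfrak H$ be a set of networks. A set of systems is *hard for $q$ queries and $\mathfrak H$* if the following holds for every learner, possibly randomized. There are a system in the set and a Teacher for it that returns shortest counter-examples, such that the learner has probability at most $1/4$ of succeeding within $q$ queries while proposing only hypotheses from $\mathfrak H$.

**Lemma 6.2.** *Consider a finite family of systems with languages $\mathcal L_\theta$, indexed by a uniformly random key $\theta$. Suppose that a language $D$, called the* decoy*, and numbers $\eta>0$ and $\lambda$ satisfy the following conditions.*

- **(D1)** *For every trace $\sigma$, $\Pr_\theta[\sigma\in\mathcal L_\theta\mathbin\Delta D]\le\eta$.*
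- **(D2)** *For every $\theta$, no trace in $\mathcal L_\theta\mathbin\Delta D$ is shorter than $\lambda$.*
- **(D3)** *For every $\mathcal H\in\mathfrak H$, some trace in $\mathcal L(\mathcal H)\mathbin\Delta D$ has length at most $\lambda$.*

*Then the family is hard for $1/(4\eta)$ queries and $\mathfrak H$.*

*Proof.* For $\mathcal H\in\mathfrak H$, fix a shortest trace $\sigma_{\mathcal H}$ in $\mathcal L(\mathcal H)\mathbin\Delta D$. Suppose that $\sigma_{\mathcal H}\notin\mathcal L_\theta\mathbin\Delta D$. Then it is a counter-example to $\mathcal H$ for $\mathcal L_\theta$. It is a shortest one, since by (D2) and (D3) all three languages agree on shorter traces. We let the Teacher for $\mathcal L_\theta$ return $\sigma_{\mathcal H}$ in this case. In all other cases it returns *yes* or any shortest counter-example, as appropriate.

Fix the random choices of the learner. Simulate it by answering membership queries according to $D$, and each $\mathcal H\in\mathfrak H$ with $\sigma_{\mathcal H}$. Stop after $\lfloor 1/(4\eta)\rfloor$ queries, or when it proposes a network outside $\mathfrak H$. The simulation does not depend on $\theta$, never answers *yes*, and involves one trace per query.

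By (D1), with probability at least $3/4$ none of these traces is in $\mathcal L_\theta\mathbin\Delta D$. The real run then coincides with the simulation. Averaging over the choices of the learner gives a key for which the success probability is at most $1/4$. ∎

### 6.2. Broadcasting in a Cluster

Let $\Gamma=\{\Sigma_1,\dots,\Sigma_\kappa\}$ be a cluster with $\kappa\ge2$ and alphabet $B$. Two components of $\Gamma$ may share just one action, or none. We nevertheless encode bits in such a way that all components must read the same ones. The information is carried by the order of actions.

Fix a spanning tree of the link relation on $\Gamma$. It has $R=2(\kappa-1)$ ordered pairs of neighbors. For each such pair $(i,j)$, choose a cycle $C_1,\dots,C_r$, $a_1,\dots,a_r$ with $C_1=\Sigma_i$ and $C_r=\Sigma_j$. Let $\tau$ list the remaining actions of $B$, once each. The *0-block* and the *1-block* of $(i,j)$ are
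$$a_1a_2\cdots a_r\,\tau\qquad\text{and}\qquad a_2\cdots a_r\,a_1\,\tau .$$

For $b\in\{0,1\}$, let $h(b)$ be the concatenation of the $b$-blocks of all $R$ pairs, in a fixed order. Extend $h$ to a morphism on $\{0,1\}^*$, and put $h_i(w)=h(w){\upharpoonright}\Sigma_i$. Every action of $B$ occurs exactly $R$ times in $h(b)$. The words $h_i(0)$ and $h_i(1)$ both have length $R|\Sigma_i|$, and they differ in the block of any pair $(i,j)$.

**Lemma 6.3.** *Let $\sigma\in B^*$, and suppose that for each $i$ the word $\sigma{\upharpoonright}\Sigma_i$ is a prefix of $h_i(w_i)$, where $w_i\in\{0,1\}^*$. If $|\sigma{\upharpoonright}\Sigma_1|\ge(\mu+\kappa)R|\Sigma_1|$, then $w_1,\dots,w_\kappa$ have a common prefix $w$ of length $\mu$, and each $\sigma{\upharpoonright}\Sigma_i$ begins with $h_i(w)$.*

*Proof.* Say that $i$ has *completed $s$ bits* if $|\sigma{\upharpoonright}\Sigma_i|\ge sR|\Sigma_i|$. In that case each action of $\Sigma_i$ occurs at least $sR$ times in $\sigma$. A neighbor of $i$ shares one of these actions, so it has completed $s-1$ bits. Distances in the tree are less than $\kappa$. Hence every $i$ has completed $\mu$ bits.

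Suppose that the words $w_i$ disagree at a position $s\le\mu$. Then there are neighbors $i,j$ such that $w_i$ has a 0 and $w_j$ has a 1 at position $s$. Let $(i,j)$ be the $e$-th ordered pair, with cycle $C_1,\dots,C_r$, $a_1,\dots,a_r$. All $C_t$ belong to $\Gamma$.

Let $o_t$ be the position in $\sigma$ of occurrence number $(s-1)R+e$ of $a_t$. In the projection on any alphabet of $\Gamma$ that contains $a_t$, this occurrence lies in the $e$-th block of the $s$-th bit. Since $C_1$ reads a 0-block, $o_1<o_2$. For $1<t<r$, the alphabet $C_t$ gives $o_t<o_{t+1}$, whichever block it reads. Since $C_r$ reads a 1-block, $o_r<o_1$. These inequalities are contradictory. ∎

### 6.3. Large Clusters

We keep the notation of Section 6.2. Fix integers $T,\ell\ge1$, and put $J=2\kappa T$ and $X=\{0,1\}^{\kappa\ell}$. We split each $x\in X$ into $\kappa$ *fields* $x[1],\dots,x[\kappa]$ of $\ell$ bits. A *message* is a word
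$$w=x_1y_1\,x_2y_2\cdots x_Jy_J\qquad(x_j,y_j\in X).$$
Its length is $\mu=4\kappa^2\ell T$. Let $d_i(w)$ be the number of indices $j$ with $x_j[i]\ne y_j[i]$. We call $w$

- *$i$-admissible* if $d_i(w)=0$ or $d_i(w)\ge T$;
- *admissible* if it is $i$-admissible for all $i$;
- *diagonal* if $x_j=y_j$ for all $j$.

A key is a tuple $\theta=(\theta_1,\dots,\theta_J)\in X^J$. It *detects* $w$ if the inner products $\langle\theta_j,x_j\rangle$ and $\langle\theta_j,y_j\rangle$ differ modulo 2 for some $j$. Diagonal messages are admissible and are never detected. Any other admissible message has $x_j\ne y_j$ for at least $T$ indices. It therefore escapes detection by a random key with probability at most $2^{-T}$.

Component $i$ will check $i$-admissibility. Component 1 will also hold the key, and will allow one final bit only if the key detects the message. Formally, with $w$ ranging over messages, let
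$$\begin{aligned}W_1&=\{w0^{\kappa}\mid w\text{ is 1-admissible}\}\cup\{w0^{\kappa+1}\mid w\text{ is 1-admissible and detected by }\theta\},\\ W_i&=\{w0^{\kappa+1}\mid w\text{ is $i$-admissible}\}\qquad(2\le i\le\kappa).\end{aligned}$$
The component over $\Sigma_i$ has the language $\mathit{Pref}(h_i(W_i))$. Each component outside $\Gamma$ has one state, and allows exactly those of its actions that are in $B$. Let $\mathcal L_\theta\subseteq B^*$ be the language of this system. The decoy $D$ is defined in the same way, with "detected by $\theta$" replaced by "not diagonal". Thus $\mathcal L_\theta\subseteq D$.

**Lemma 6.4.** *Each component can be realized with at most $512\,\kappa^3|\Sigma|\,\ell\,T^2\,2^\ell$ states. All traces in $\mathcal L_\theta$ have length at most $16\kappa^3|\Sigma|\ell T$.*

*Proof.* An LTS over $\{0,1\}$ for $\mathit{Pref}(W_i)$ needs to store:

- its position, which has at most $\mu+\kappa+2\le2\mu$ values;
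- the current field $x_j[i]$, and whether a difference from $y_j[i]$ has been seen;
- the number of differing pairs so far, capped at $T$;
- for $i=1$, a running parity and a detection flag.

This gives at most $2\mu\cdot2^{\ell+1}\cdot2T\cdot4=32\mu T2^\ell$ states. We remove those from which no word of $W_i$ can be completed.

Next we replace each $b$-transition by a path labeled $h_i(b)$, merging the common prefix of the two paths that leave a state. The result is deterministic, since $h_i(0)$ and $h_i(1)$ are distinct and of equal length. The number of states grows by a factor of at most $2R|\Sigma|\le4\kappa|\Sigma|$, which gives the first bound.

Each action occurs at most $R(\mu+\kappa+1)\le4\kappa\mu$ times in a trace, which gives the second bound. ∎

Let $Y$ be the set of words $z\in B^*$ such that $z{\upharpoonright}\Sigma_i$ is a prefix of $h_i(0^{\kappa+1})$ for all $i$, and $z{\upharpoonright}\Sigma_1$ is longer than $h_1(0^\kappa)$. This set contains $h(0^{\kappa+1})$. Fix a shortest $z\in Y$, and put $\lambda=\mu R|B|+|z|$. For every admissible message $w$, the trace $h(w)z$ has length $\lambda$. Since $h_1$ is injective, we also have
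$$h(w)\in D,\qquad\text{and}\qquad h(w)z\in D\iff w\text{ is not diagonal}.\tag{2}$$

**Lemma 6.5.** *Conditions (D1) and (D2) hold with $\eta=2^{-T}$.*

*Proof.* Let $\sigma\in D$. If $|\sigma{\upharpoonright}\Sigma_1|\le(\mu+\kappa)R|\Sigma_1|$, then $\sigma\in\mathcal L_\theta$ for every key.

Otherwise, each $\sigma{\upharpoonright}\Sigma_i$ is a prefix of $h_i(w_i0^{\kappa+1})$ for an $i$-admissible message $w_i$, and $w_1$ is not diagonal. By Lemma 6.3, all $w_i$ are the same message $w$, which is therefore admissible. We have $\sigma\in\mathcal L_\theta$ whenever $\theta$ detects $w$. This proves (D1).

By the same lemma, each $\sigma{\upharpoonright}\Sigma_i$ begins with $h_i(w)$. Erasing the first $\mu R$ occurrences of every action from $\sigma$ removes exactly this prefix from each projection, and so leaves a word of $Y$. Hence $|\sigma|\ge\lambda$, which proves (D2). ∎

The next lemma is the core of the lower bound. It shows that some single component of the hypothesis must be large enough to remember all $\kappa$ fields at once.

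**Lemma 6.6.** *Condition (D3) holds for the networks that have fewer than $2^{\kappa T}$ components, each with at most $2^{\kappa\ell}/8$ states.*

*Proof.* Suppose that such a network agrees with $D$ on all traces of length at most $\lambda$. We let each of its components read global traces by ignoring the actions outside its alphabet.

Let $A$ be a component and $q$ a state of $A$. Call $x\in X$ *isolated at $q$* if $h(x)$ leads from $q$ to a state that is not reached from $q$ by $h(x')$ for any other $x'\in X$. Distinct isolated words lead to distinct states. So at most $|X|/8$ words are isolated at $q$.

Choose $x_1,\dots,x_J\in X$ independently and uniformly, and let $w=x_1x_1\cdots x_Jx_J$. By (2), every component can execute $h(w)$. Call an index $j$ *isolated for $A$* if $x_j$ is isolated at the state that $A$ reaches after $h(x_1x_1\cdots x_{j-1}x_{j-1})$. Conditioned on any values of $x_1,\dots,x_{j-1}$, this has probability at most $1/8$. The probability that at least $\kappa T$ of the $2\kappa T$ indices are isolated for $A$ is therefore at most
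$$2^{2\kappa T}\cdot8^{-\kappa T}=2^{-\kappa T}.$$
There are fewer than $2^{\kappa T}$ components. So we can fix $w$ such that every component has more than $\kappa T$ indices that are not isolated.

By (2), some component $A$ refuses $h(w)z$. Let $I$ be the set of indices that are not isolated for $A$. For each $j\in I$, choose $x'_j\ne x_j$ that leads $A$ to the same state when substituted for the first copy of $x_j$.

We now thin out $I$. As long as there is a field $i$ for which the set $\{j\in I\mid x'_j[i]\ne x_j[i]\}$ has between $1$ and $T-1$ elements, we remove these elements from $I$. That set then stays empty, so each field is treated at most once. Fewer than $\kappa T$ indices are removed, and $I$ remains non-empty.

Let $w'$ be obtained from $w$ by substituting $x'_j$ for the first copy of $x_j$, for all remaining $j\in I$. Then $w'$ is admissible and not diagonal, so $h(w')z\in D$ by (2). But $A$ reaches the same state on $h(w')$ as on $h(w)$, so it refuses $h(w')z$. This trace has length $\lambda$, a contradiction. ∎

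**Theorem 6.7.** *Let $\kappa=\kappa(\Omega)\ge2$, and let $n\ge2$ and $T\geq1$ be integers such that*
$$\nu=\frac{n}{1024\,\kappa^3|\Sigma|\,T^2\log n}\ \ge\ 1 .$$
*Then $\mathit{Sys}(\Omega,n)$ is hard for $2^T/4$ queries and the networks with fewer than $2^{\kappa T}$ components of at most $\nu^\kappa/8$ states each. This holds already for the systems whose traces have length at most $16\kappa^3|\Sigma|T\log n$.*

*Proof.* Let $\ell$ be the largest integer with $2^\ell\le2\nu$. Then $1\le\ell\le\log n$ and $2^\ell\ge\nu$. Apply the construction to a largest cluster. By Lemma 6.4, the systems lie in $\mathit{Sys}(\Omega,n)$ and their traces have the stated length. Lemmata 6.5 and 6.6 provide the hypotheses of Lemma 6.2. ∎

### 6.4. Many Ports

A neighbor across a port can only count. However, many counters together can force a component to read the same data several times.

**Theorem 6.8.** *Let $J\ge2$, and suppose that some alphabet $\Sigma_0\in\Omega$ contains more than $4J^3$ ports of its cluster. Let $P$ be a prime and $n=16J^3P^2$. Then $\mathit{Sys}(\Omega,n)$ is hard for $P^J/4$ queries and the networks of size less than $P^J$. This holds already for the systems whose traces have length at most $n$.*

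*Proof.* Put $d=2J^2$. Choose distinct ports $\#$ and $a_{j,i}$ in $\Sigma_0$, for $1\le j\le J$ and $1\le i\le2d$. We read the index $j$ modulo $J$. For $v=(v_1,\dots,v_J)$ with $v_j\in\{0,\dots,P-1\}^{2d}$, define the concatenation
$$g(v)=\prod_{j=1}^{J}\ \prod_{i=1}^{2d}\ a_{j,i}^{\,v_j[i]}\ a_{j+1,i}^{\,P-1-v_j[i]} .$$
The map $g$ is injective, and all its values have length $\mu=2dJ(P-1)$. The action $a_{j,i}$ occurs $P-1+v_j[i]-v_{j-1}[i]$ times in $g(v)$. Since $j$ is cyclic, these counts are all at most $P-1$ if and only if $v_1=\dots=v_J$.

*The systems.* Split $v_j$ into halves $x_j,y_j\in\mathbb F_P^d$. A key $\theta\in(\mathbb F_P^d)^J$ *detects* $v$ if $\langle\theta_j,x_j-y_j\rangle\ne0$ for some $j$. The language of the component over $\Sigma_0$ consists of the prefixes of all words $g(v)$, together with the words $g(v)\#$ such that $\theta$ detects $v$.

This component stores its position, which has $\mu+2\le2dJP$ values, and which of the two current powers it is reading. It also stores a running inner product and a detection flag. So $8dJP^2=n$ states suffice.

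For each $a_{j,i}$, choose an alphabet outside the cluster that contains it. By Lemma 4.3, this alphabet contains no other chosen port. Its component, with $P$ states, allows $a_{j,i}$ at most $P-1$ times and allows no other action. Every remaining component has one state and allows exactly the chosen ports in its alphabet.

Let $\mathcal L_\theta$ be the resulting language. The decoy $D$ is defined in the same way, with "$\theta$ detects $v$" replaced by "$x_j\ne y_j$ for some $j$". Put $\lambda=\mu+1$. All traces have length at most $\lambda\le n$.

*Conditions (D1) and (D2).* Write $g(x,y)$ for $g(v)$ when $v_j=(x,y)$ for all $j$. We have $\mathcal L_\theta\subseteq D$, and every trace in $D\setminus\mathcal L_\theta$ has the form $g(x,y)\#$ with $x\ne y$. Such a trace has length $\lambda$, and it is missing from $\mathcal L_\theta$ with probability $\eta=P^{-J}$.

*Condition (D3).* Suppose that a network of size $s<P^J$ agrees with $D$ on all traces of length at most $\lambda$. We take the state sets of its components to be disjoint. The word $g(x,y)$ consists of $2J$ pieces, which depend alternately on $x$ alone and on $y$ alone.

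For $x\in\mathbb F_P^d$, we have $g(x,x)\in D$ and $g(x,x)\#\notin D$. Choose a component that refuses $g(x,x)\#$, and record its $2J$ states at the ends of the pieces. There are at most $s^{2J}<P^d$ possible records. So two vectors $x\ne x'$ have the same record, and hence the same component.

This component passes through the same recorded states on $g(x,x')$. It therefore refuses $g(x,x')\#$, which is in $D$. This contradiction proves (D3), and Lemma 6.2 completes the proof. ∎

## 7. The Dichotomy

We can now prove the main result.

**Theorem 7.1.** *For every class $\mathcal A$ of distributions, the following are equivalent.*

1. *$\mathcal A$ is time-learnable.*
2. *$\mathcal A$ is query-learnable.*
3. *The parameters $\kappa$ and $\pi$ are bounded on $\mathcal A$.*

*If the component alphabets occurring in $\mathcal A$ have bounded size, then these conditions are also equivalent to the following.*

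4. *$\mathcal A$ is time-learnable by a learner that is given $\Sigma$ and $n$, but not the distribution.*

*Proof.* The implications from (4) to (1) and from (1) to (2) are immediate.

Assume (3), with bounds $k$ on $\kappa$ and $p$ on $\pi$. We apply Theorem 5.7 with $N=n^k$, so that $Z_{\max}$ is polynomial in $n$. For (1), we take $\mathcal C$ to be the genuine candidates. For (4), let $w$ bound the size of the component alphabets, and take all candidates with $|B|\le kw$. There are at most $(2|\Sigma|+1)^{kw}$ of them.

Finally, assume (2), with a polynomial of degree $e\ge1$. The proper prefixes of a shortest counter-example lie in $\mathcal L$. So $m$ exceeds the length of the longest trace of the system by at most one. For a fixed $\Omega\in\mathcal A$ and systems whose traces have length at most $n$, the learner thus succeeds with probability at least $1/2$ using $O(n^e)$ queries and hypotheses of size $O(n^e)$.

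If $\kappa$ is unbounded, fix $\Omega\in\mathcal A$ with $\kappa(\Omega)>e$. Theorem 6.7 with $T=\lceil\log^2n\rceil$ gives a contradiction for large $n$.

If $\kappa$ is bounded and $\pi$ is not, then the number of ports in a single alphabet is unbounded. Fix $\Omega\in\mathcal A$ to which Theorem 6.8 applies with $J=2e+1$. Since $n^e=O(P^{2e})$, we obtain a contradiction for large $P$. ∎

For a single distribution, the same results determine the exponent of the state explosion.

**Theorem 7.2.** *Fix $\Omega$ with $\kappa=\kappa(\Omega)\ge2$ and $\pi=\pi(\Omega)$.*

- **(a)** *There is a polynomial-time learner whose hypotheses have size $O(n^\kappa(m+1)^\pi)$.*
- **(b)** *For some $c>0$ and all large $n$, $\mathit{Sys}(\Omega,n)$ is hard for $n^{\log n}/4$ queries and the networks of size at most $c\,n^\kappa/\log^{5\kappa}n$. This holds already for systems whose traces have length $O(\log^3n)$.*
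- **(c)** *For every $0<\beta<1$ and all large $n$, $\mathit{Sys}(\Omega,n)$ is hard for $2^{n^{\beta/(3\kappa)}}/4$ queries and the networks of size at most $n^{\kappa-\beta}$.*

*Proof.* Part (a) is Theorem 5.7 applied to the genuine candidates. For (b), apply Theorem 6.7 with $T=\lceil\log^2n\rceil$. For (c), apply it with $T=\lceil n^{\beta/(3\kappa)}\rceil$. Then $\nu^\kappa/8$ is at least a positive constant times $n^{\kappa-2\beta/3}/\log^\kappa n$, which exceeds $n^{\kappa-\beta}$ for large $n$. In both cases, a network of the stated size has fewer than $2^{\kappa T}$ components. ∎

On the systems of (b), with shortest counter-examples, we have $m=O(\log^3n)$. So (a) and (b) match up to polylogarithmic factors.

**Example 7.3.** For $\Omega=\{\{a,b,c\},\{a,b,d\}\}$, monolithic $\mathtt L^*$ needs polynomially many queries. By (c), a learner that keeps its hypotheses below size $n^{1.9}$ needs more than $2^{n^{1/60}}/4$ queries for large $n$. Insisting on small components can thus be far more costly than ignoring the decomposition, even for two components.

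**Example 7.4.** The four benchmark structures of [10] mentioned in Example 4.2 have $\kappa=k$ and $|\Sigma|=O(k^2)$. Take $n=k^8$ and $T=k$ in Theorem 6.7. Then $\nu\ge2$ for large $k$. In the worst case, every learner therefore needs more than $2^{k-3}$ queries or a hypothesis of size greater than $2^{k-3}$, although the system has size polynomial in $k$.

**Remark 7.5.** For the algorithms of [10, 16], part (b) gives a lower bound on queries alone. Their hypotheses have at most $2^{|\Sigma|}$ components. Each is a smallest LTS consistent with a table whose positive entries come from projections of traces confirmed by the Teacher. It is therefore no larger than the prefix tree of these projections, which has $O(q\log^3n)$ nodes after $q$ queries on the systems of (b). For every fixed distribution with $\kappa\geq2$, these algorithms thus make at least $n^\kappa/\mathrm{polylog}(n)$ queries in the worst case.

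## 8. Conclusion

We have determined which architectures admit compositional learning at polynomial cost. The state spaces of components that communicate through a bounded number of ports need not be multiplied together, and one algorithm exploits this with arbitrary counter-examples. Within a cluster, the product of the state spaces is unavoidable in the worst case, whatever the shape of the cluster. The savings observed in [10] on tightly connected systems must therefore come from properties of the components, since the architecture alone cannot guarantee them. Identifying such properties, for instance for random components, is a natural next step.

Three further questions remain. First, our algorithm for unknown distributions needs component alphabets of bounded size, and we do not know whether this is necessary. Second, the degree of our polynomial bound grows exponentially with $\pi$. We have not implemented the algorithm, and a practical version would need a better dependence. Third, the lower bounds use that hypotheses consist of deterministic components without hidden actions, and that the Teacher may choose among the shortest counter-examples. Richer hypotheses, or a Teacher committed to the lexicographically least shortest counter-example, may lead to a different classification.
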